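\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Wel}{\mathcal{W}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\title{\LARGE\bf Distributed Learning under Arbitrary Disturbances:\\ Reciprocity is Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several agents, each seeing only its own actions and payoffs, wish to maximise the sum of their utilities while a disturbance from a finite set acts on the game. Ramesh, Schmitt and Lygeros~\cite{RSL} treated i.i.d.\ disturbances that are weaker than the interaction between the agents. Their algorithm optimises for the most favourable disturbance, and they asked how to optimise the average welfare. We answer this for disturbances of any size that follow no statistical law, and we find the exact condition on the game. Call a game \emph{reciprocal} if, under every distribution of the disturbance, a group that is unaffected by the other agents affects none of them. One completely uncoupled rule does asymptotically as well as the best action profile in hindsight, in every reciprocal game and for every disturbance sequence. If a game is not reciprocal, every rule fails for some valuation of its outcomes, even under i.i.d.\ disturbances of known law. For a subclass containing all the games of~\cite{RSL} we obtain regret $O(\sqrt T\ln^2T)$, which is optimal up to the logarithmic factor even for a central controller.
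\end{abstract}

\section{Introduction}\label{sec:intro}

The components of a large engineered system often have no model of how they affect one another, and no channel over which to compare measurements. Payoff-based learning is meant for this situation. Marden, Young and Pao~\cite{MYP} showed that agents who observe only their own payoffs can learn to maximise the sum of all payoffs, provided that the game is fixed and interdependent.

Real systems also have inputs that nobody chooses. On a freeway, the delay at a ramp depends on the traffic demand as well as on the other ramps. Motivated by this example, Ramesh, Schmitt and Lygeros~\cite{RSL} added a disturbance to the game and made the agents ignore payoff changes below its amplitude $\rho$. Their result needs the disturbance to be i.i.d., $\rho$ to be known, and the agents to affect each other by more than $\rho$. The profile it selects is optimal for the most favourable disturbance. Optimising the average welfare was left open. Behind this lies a more basic question: which disturbances actually prevent distributed learning?

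Our main contribution is an answer to this question. Neither the size of the disturbance nor the lack of a statistical law is an obstacle. The only obstacle is a distribution of the disturbance under which influence runs one way. If there is no such distribution, a rule that knows nothing about the game has vanishing welfare regret along every disturbance sequence (Theorem~\ref{thm:main}). The disturbance may imitate an agent, change who interacts with whom, or split the agents into isolated groups for arbitrarily long. If there is such a distribution, no rule succeeds for all valuations of the outcomes. When the disturbance cannot split the agents, we also obtain the optimal order of regret, up to logarithms (Theorem~\ref{thm:rate}).

The rules in~\cite{MYP,RSL} descend from trial and error learning~\cite{Young,PY}. Interdependence was relaxed in~\cite{MB,KDS} by adding explicit communication, and i.i.d.\ rewards were handled for collision games in~\cite{BL}. Shah and Marden~\cite{SM} showed that a deviating player can defeat every uncoupled rule by breaking interdependence. The closest results for arbitrary sequences concern the collision game of multiplayer bandits. There, Bubeck, Li, Peres and Sellke~\cite{BLPS} obtained sublinear regret from payoffs alone, and Gan~\cite{Gan} recently obtained regret $O(\sqrt T\ln^2T)$. Both use the known structure of that game, in which a positive payoff certifies that no collision occurred. An unknown game offers no such certificate.

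Signalling through disturbed payoffs is a form of communication over an arbitrarily varying channel. A jammer that can imitate the sender defeats one-way codes~\cite{CN}, and other links in a network can help by supplying common randomness~\cite{KK}. In our setting no link need be reliable or known. We borrow the use of a random time scale from selective prediction~\cite{Drucker,QV}. Our impossibility proof refines the observation in~\cite{MYP} that no uncoupled rule is efficient in all games. The proof of Theorem~\ref{thm:rate} uses exponential weights~\cite{ACFS}, lazy resampling~\cite{GVW}, and the reduction of shared randomness in~\cite{Ahlswede,Newman}. The way these three are combined follows~\cite{BLPS,Gan}.

Section~\ref{sec:problem} defines reciprocity, and Section~\ref{sec:prelim} recalls two known tools. The results are in Section~\ref{sec:main}, followed by examples in Section~\ref{sec:examples} and conclusions in Section~\ref{sec:concl}. The appendices contain the proofs of the lemmas and of the regret bound.

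\section{Problem Formulation}\label{sec:problem}

A game $G$ consists of agents $N=\{1,\dots,n\}$, finite action sets $\A_i$ with product $\A$, a finite set $\W$ of disturbances, and utilities $\U_i:\A\times\W\to[0,1)$. The welfare is $\Wel=\sum_i\U_i$. We write $[m]=\{1,\dots,m\}$.

A sequence $w_1,w_2,\dots$ in $\W$ is fixed before play begins. It is arbitrary, and may be chosen with knowledge of the game and the learning rule. At step $t$ the agents play a profile $a_t$, and agent $i$ observes $\U_i(a_t,w_t)$. A rule is \emph{completely uncoupled} if each agent chooses its action using only its own past actions, its own past payoffs and private coins. The \emph{regret} is
\begin{equation}
R_T=\max_{a\in\A}\sum_{t=1}^T\Wel(a,w_t)-\sum_{t=1}^T\Wel(a_t,w_t).
\end{equation}

Let $q\in\Delta(\W)$ be a distribution, not necessarily of full support, and let $S\subseteq N$. An agent $k\notin S$ \emph{influences $S$ under $q$} if the law of $(\U_i(a,w))_{i\in S}$, with $w\sim q$, changes when $a_k$ alone is changed in some profile $a$. An agent that influences $\{i\}$ influences every set that contains $i$ and excludes that agent. The set $S$ is \emph{sealed under $q$} if no agent outside $S$ influences it.

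\begin{definition}\label{def:recip}
A game is \emph{reciprocal} if, for every $q$ and every set $S$ sealed under $q$, no $k\in S$ influences $\{i\}$ under $q$ for any $i\notin S$. It is \emph{connected} if, for every $q$, the only sealed sets are $\emptyset$ and $N$.
\end{definition}

Connected games are reciprocal. To compare with~\cite{RSL}, let $\rho=\max_{i,a,w,w'}|\U_i(a,w)-\U_i(a,w')|$. That paper calls a game \emph{interdependent} if, for all $a$, $w$ and $\emptyset\ne J\subsetneq N$, there are $i\notin J$, $a'_J$ and $w'$ with
\begin{equation}\label{eq:inter}
|\U_i(a'_J,a_{-J},w')-\U_i(a,w)|>\rho .
\end{equation}

\begin{lemma}\label{lem:inter}
Every interdependent game is connected.
\end{lemma}

An impossibility result must concern a family of games, since a rule could have the optimum of one game built in. We use a small family, in which the agents observe the same things but value them differently.

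\begin{definition}
A \emph{revaluation} of $G$ is a game with utilities $\V_i(a,w)=c_i(a_i)+f_i(\U_i(a,w))\in[0,1)$, where each $c_i$ is arbitrary and each $f_i$ is strictly increasing.
\end{definition}

Given $a_i$, the payoffs $\U_i$ and $\V_i$ determine each other. Revaluation therefore preserves influence and reciprocity.

\section{Preliminaries}\label{sec:prelim}

For an interval $v$ of steps, let $q_v$ be the empirical distribution of the disturbances in $v$. Suppose that an interval is divided into $L^D$ equal pieces. Arrange them in order as the leaves of an $L$-ary tree, so that a node of depth $d$ is a union of $L^{D-d}$ consecutive pieces. For an internal node $v$, put
\[
\osc(v)=\sum_{c\text{ child of }v}\|q_c-q_v\|_1 .
\]
Every sequence looks stationary at a random scale, in the following sense (see~\cite{Drucker,QV}).

\begin{lemma}\label{lem:scale}
Let $d$ be uniform on $\{0,\dots,D-1\}$ and let $v$ be a uniform node of depth $d$. For every disturbance sequence, $\E\osc(v)\le L\sqrt{|\W|/D}$.
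\end{lemma}

We also use the standard inequality for exponential weights~\cite{ACFS}. Let $\hat g_s\in[0,1/\eta]^K$, and let $p_s(a)$ be proportional to $\exp(\eta\sum_{s'<s}\hat g_{s'}(a))$. Then, for every $a$ and $\tau$,
\begin{equation}\label{eq:hedge}
\sum_{s\le\tau}\hat g_s(a)-\sum_{s\le\tau}\langle p_s,\hat g_s\rangle\le\frac{\ln K}{\eta}+\eta\sum_{s\le\tau}\langle p_s,\hat g_s^2\rangle .
\end{equation}

\section{Learning Efficient Play under Arbitrary Disturbances}\label{sec:main}

We first state the results. We then show that two agents can exchange messages during any long interval in which one affects the other, and that such exchanges suffice for learning. All lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
There is a completely uncoupled rule $\Psi$, which is the same for all agents and requires an agent to know only its own action set, such that the following are equivalent for every game $G$.
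\begin{enumerate}[label=\roman*.]
\item $G$ is reciprocal.
\item In every revaluation of $G$ and for every disturbance sequence, $\Psi$ achieves $\limsup_T R_T/T\le0$ almost surely.
\item For each $q\in\Delta(\W)$, some completely uncoupled rule achieves $\limsup_T\E R_T/T\le0$ in every revaluation of $G$ when the disturbances are i.i.d.\ with law $q$. This rule may depend on $G$ and $q$, and may in addition use shared randomness.
\end{enumerate}
\end{theorem}

Thus the reciprocal games form the largest learnable class that is closed under revaluation. By Lemma~\ref{lem:inter}, the next statement settles the question raised in~\cite{RSL}.

\begin{corollary}\label{cor:iid}
Let $G$ be reciprocal and let the disturbances be i.i.d. Under $\Psi$, almost surely, the average welfare converges to $\max_a\E\Wel(a,w)$, and the fraction of steps at which a maximiser is played converges to one.
\end{corollary}

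For connected games, decentralisation costs at most a polylogarithmic factor in $T$.

\begin{theorem}\label{thm:rate}
Suppose that each agent knows its index, the sets $\A_1,\dots,\A_n$ and the horizon $T$. There are a completely uncoupled rule and a constant $C=C(n,|\A|)$ with the following property. For every connected game $G$ there is $T_0$ such that, for all $T\ge T_0$ and every disturbance sequence,
\[
\E R_T\le C\sqrt T\,\ln^2T .
\]
\end{theorem}

Theorem~\ref{thm:rate} is proved in Appendix~\ref{app:rate}. Example~\ref{ex:lower} shows that the factor $\sqrt T$ is necessary, and that the disturbance cannot be allowed to react to past play.

\subsection{Protocols}

Fix $N$, $\A$ and an integer $Y$. Let $\G$ be the family of reciprocal games with these agents and actions, and with payoffs in $\{0,1/Y,\dots,(Y-1)/Y\}$. We identify disturbances that produce the same payoff table. Then $|\W|\le Y^{n|\A|}$ and $\G$ is finite. Until Section~\ref{sec:proof}, the agents know $\G$ and their indices, and constants may depend on $\G$.

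Write $\U_i(a,q)=\sum_wq(w)\U_i(a,w)$. For $i\ne k$, let $I_{ik}(q)$ be the largest change in $\U_i(\cdot,q)$ caused by changing $a_k$ alone, or in $\U_k(\cdot,q)$ caused by changing $a_i$ alone. The function $I_{ik}$ is convex, takes values in $[0,1]$, and is $1$-Lipschitz for $\|\cdot\|_1$. We say that $i$ and $k$ are \emph{$\theta$-linked} on an interval $v$ if $I_{ik}(q_v)\ge\theta$ or the game is connected.

A \emph{program} of length $B$ takes an input, chooses $B$ successive actions for one agent, and returns an output. It is deterministic, and uses only its input and the payoffs that the agent receives while it runs. A \emph{protocol} consists of one program for each agent. Agent $i$ \emph{reaches $j$ under $q$} if there is a protocol in which only $i$ uses its input, which is a bit, and $j$ outputs this bit with error probability below $1/4$, for both of its values, when the disturbances are i.i.d.\ with law $q$.

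\begin{lemma}\label{lem:reach}
Let $G\in\G$. If $I_{ik}(q)>0$ or $G$ is connected, then $i$ and $k$ reach each other under $q$.
\end{lemma}

Now fix the disturbances on a block of $B$ steps. A protocol \emph{swaps $i$ and $k$} on this block if, for all inputs of all agents, the output of $i$ is the input of $k$ and the output of $k$ is the input of $i$.

\begin{lemma}\label{lem:swap}
For every $\theta\in(0,1)$ there is $\alpha>0$ such that, for every integer $Z$, there is $B$ with the following property. Let $G\in\G$, and let $i,k$ be $\theta$-linked on an interval made of $m$ blocks of length $B$, where $m$ is arbitrary. Then some protocol of length $B$, with inputs and outputs in $[Z]$, swaps $i$ and $k$ on at least $\alpha m$ of the blocks.
\end{lemma}

It is essential that $\alpha$ does not depend on $Z$.

\subsection{Echoes}

The protocol in Lemma~\ref{lem:swap} depends on the game and on the sequence, so the agents can only guess it. They need a test that neither a wrong guess nor the disturbance can fool.

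The test rests on the fact that the disturbance has no memory of the play. Each agent emits random challenges. If its challenges tend to come back after exactly $h$ blocks, then some agent must have stored them. A message is encoded in the lag $h$, so corrupting the content of an echo cannot change the message. Echoes are made rare, so that echoes of echoes do not create false lags. This gives the following primitive.

\begin{lemma}\label{lem:round}
Let $\theta,\delta\in(0,1)$ and let $\M$ be a finite set. There is a completely uncoupled procedure of fixed length, called a \emph{round}, in which each agent $j$ starts with a held action $\bar a_j$ and a message $x_j\in\M$, and ends with a set of received messages. For every $G\in\G$, every disturbance sequence and all starting data, the following hold together with probability at least $1-\delta$.
\begin{enumerate}[label=(\alph*)]
\item The profile played differs from $\bar a$ in at most a fraction $\theta$ of the steps.
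\item Every received message is one of $x_1,\dots,x_n$.
\item Whenever $i$ and $k$ are $\theta$-linked on the round, $i$ receives $x_k$.
\end{enumerate}
\end{lemma}

\subsection{Learning on a Changing Network}

The links may change in every round, and an agent does not know who has heard it. At a random time scale, however, the disturbance is nearly stationary, so a link that matters persists long enough to be used. The agents cannot all agree on a scale, since some may never interact. It is enough that agents agree once they have interacted, and disagreements of this kind can occur only a bounded number of times.

\begin{lemma}\label{lem:finite}
For every $\varepsilon\in(0,1)$ there are a horizon $T$ and a completely uncoupled rule such that $\E R_T\le\varepsilon T$ for every $G\in\G$ and every disturbance sequence.
\end{lemma}

The rule is as follows. Put
\[
\theta=\frac{\varepsilon}{22n^3},\qquad \kappa=(n+2)\theta,\qquad L=\Big\lceil\frac{|\A|+n}{\theta}\Big\rceil,
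\]
and choose $D$ with $L\sqrt{Y^{n|\A|}/D}\le\theta^2$. Play consists of $\lceil n^2/\theta\rceil$ \emph{cycles} of $L^D$ rounds each. The rounds are those of Lemma~\ref{lem:round}, with parameter $\theta$ and with $\delta$ equal to $\theta$ divided by the total number of rounds.

Agent $j$ initially draws $d_j$ uniformly from $\{0,\dots,D-1\}$ and takes the \emph{tag} $(j,d_j)$. Every message carries the current tag of its sender. At the end of each cycle, an agent adopts the tag with the least first coordinate among its own and those it has received.

During a cycle, an agent $i$ whose tag has second coordinate $d$ views the rounds as the leaves of an $L$-ary tree. It calls the nodes of depth $d$ \emph{episodes}, and their children \emph{parts}. In each episode it starts afresh and does the following.
\begin{enumerate}
\item \emph{Measure.} The first $|\A|$ parts correspond to the profiles, in a fixed order. In the part for $a$, it holds $a_i$. It sets $F_i(a)$ to its average payoff in this part, rounded down to a multiple of $\theta$. The pair $(i,F_i)$ is its \emph{record}.
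\item \emph{Share.} In each round of the next $n$ parts, it holds any action and sends all the records it knows for this episode. It accepts records only from messages that carry its own tag.
\item \emph{Optimise.} It forms a graph on the owners of the records it knows. Agents $j$ and $k$ are joined if changing $a_k$ alone can change $F_j$ by more than $4\kappa$, or vice versa. Let $C$ be the component containing $i$, and let $a^C$ be the first maximiser of $\sum_{j\in C}F_j$ over $\A$. In the remaining parts it holds $a^C_i$.
\end{enumerate}
The set of possible messages is finite and does not depend on the length of a round, so Lemma~\ref{lem:round} applies.

\subsection{Proof of the Main Result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The rule $\Psi$.} For $Y\ge2$, let $\Psi_Y$ be the rule of Lemma~\ref{lem:finite} for $Y$ agents with $Y$ actions each, payoff grid $1/Y$ and $\varepsilon=1/Y$. Let $T_Y$ be its horizon. The rule $\Psi$ consists of runs $r=1,2,\dots$, each with fresh coins and no memory of earlier runs. Run $r$ uses the largest $Y\le r$ with $T_Y\le\ln r$. If there is none, the run is one arbitrary step. The value of $Y$ tends to infinity with $r$.

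In a run, each agent draws a name uniformly from $[Y]$ and plays that role in $\Psi_Y$. It reads actions modulo the size of its own action set, and rounds its payoffs down to multiples of $1/Y$.

\emph{i implies ii.} Revaluation preserves reciprocity, so it suffices to treat $G$. For large $Y$ we have $Y\ge n$ and $Y\ge\max_i|\A_i|$, and the rounding is injective on the finitely many payoff values of $G$. The names are distinct except with probability $n^2/Y$.

When they are distinct, regard the unused names as agents with payoff zero whose actions have no effect. Adding such agents, duplicating actions and rounding injectively all preserve reciprocity. Hence the real agents play exactly as they would under $\Psi_Y$ in a game covered by Lemma~\ref{lem:finite}. Let $X_r$ be the regret in run $r$ against the best profile for that run. Allowing for rounding and for coinciding names,
\[
\E X_r\le(1+n+n^3)\,T_Y/Y .
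\]
The $X_r$ are independent and $|X_r|\le n(1+\ln r)$. By Kolmogorov's strong law, $\sum_{r'\le r}(X_{r'}-\E X_{r'})=o(r)$ almost surely. At most $T$ runs are completed by time $T$, and $R_T$ is at most the sum of their regrets plus $O(n\ln T)$. Statement ii follows.

\emph{ii implies iii.} Use $\Psi$, integrate over the sequence, and apply Fatou's lemma to $n-R_T/T\ge0$.

\emph{iii implies i.} Suppose that $S$ is sealed under $q$ and that $k\in S$ influences $\{i\}$, where $i\notin S$. Let $a,a'$ be profiles that differ only in coordinate $k$ and give different laws of $\U_i$. Moments determine a law on $[0,1]$. So, after exchanging $a$ and $a'$ if necessary, there is an integer $p\ge1$ with
\[
\gamma:=\E\,\U_i(a',w)^p-\E\,\U_i(a,w)^p\in(0,1),\qquad w\sim q.
\]
For $j\ne k$, let $c_j$ equal $10$ at $a_j$ and $0$ elsewhere. Let $c_k$ equal $10+2\gamma$ at $a_k$, $10$ at $a'_k$, and $0$ elsewhere. For $s\in\{1,3\}$, define a revaluation $G_s$ by
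\[
13\,\V_i(b,w)=c_i(b_i)+s\,\U_i(b,w)^p,\qquad
13\,\V_j(b,w)=c_j(b_j)+\frac{\gamma}{2n}\,\U_j(b,w)\quad(j\ne i).
\]
Before division by $13$, the expected welfare of $a'$ minus that of $a$ is within $\gamma/2$ of $(s-2)\gamma$. Every other profile is worse than $a'$ by at least $10-2-3-\frac12$. Hence $a$ is optimal in $G_1$ and $a'$ is optimal in $G_3$, each by a margin of at least $\gamma/26$.

Fix any rule as in iii. The members of $S$ have the same utilities in both games. Since $S$ is sealed, the conditional law of their payoff vector at step $t$, given all coins, the past and $a_t$, depends only on their own actions. By induction, their coins and histories have the same joint law in both games. At each step, therefore, the probability that $k$ avoids $a_k$ in $G_1$ and the probability that it avoids $a'_k$ in $G_3$ sum to at least one. The two expected regrets sum to at least $\gamma T/26$ for every $T$, so iii fails.
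\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $\overline\Wel(a)=\E\Wel(a,w)$. By statement ii and the strong law, the lower limit of the average welfare is at least $\max_a\overline\Wel(a)$. The terms $\Wel(a_t,w_t)-\overline\Wel(a_t)$ are bounded martingale differences, so their average tends to zero. Hence the average of $\overline\Wel(a_t)$ tends to the maximum. As $\A$ is finite, both claims follow.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Size does not matter]
Let two agents have actions in $\{0,1\}$, and let $\U_1=a_2/2$. First take $\U_2=(a_1+w)/(m+2)$ with $w\in\{0,\dots,m\}$, $m\ge1$. The disturbance is $m$ times as strong as agent 1 and can imitate any sequence of its actions. Condition~\eqref{eq:inter} fails. Yet $a_1$ shifts the mean of $\U_2$ under every $q$, so the game is connected and both theorems apply.

Now take $\U_2=\frac12\one\{a_1\ne w\}$ with $w\in\{0,1\}$. For each fixed $w$, this game is interdependent in the sense of~\cite{MYP}. Under the uniform $q$, however, $\{2\}$ is sealed and agent 2 influences $\{1\}$. The game is not reciprocal. Definition~\ref{def:recip} must therefore involve mixtures of disturbances.
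\end{example}

\begin{example}[Load balancing]
Each agent picks a resource $e$ from its own set of at least two resources. It receives $f_e(\ell,w)$, where $\ell$ is the number of users of $e$ and the functions $f_e$ are arbitrary and unknown. If $k$ influences $\{i\}$, there is a profile in which both use some $e$, with load $\ell$, and $f_e(\ell,w)$ and $f_e(\ell-1,w)$ have different laws. Moving $i$ away from $e$ shows that $i$ influences $\{k\}$. Every such game is therefore reciprocal. It need not be connected, because a disturbance may disable any set of resources.
\end{example}

\begin{example}[Two limits]\label{ex:lower}
With binary actions and disturbances, let
\[
\U_1=\U_2=\tfrac12\one\{a_1=a_2\}+\tfrac18\one\{a_1=w\}.
\]
Here $\rho=1/8$ and~\eqref{eq:inter} holds. If the two disturbances occur $T_+$ and $T_-$ times, the best fixed profile earns $9T/8+|T_+-T_-|/8$. Under i.i.d.\ uniform disturbances, even a central controller earns at most $9T/8$ in expectation. So $\E R_T=\Omega(\sqrt T)$ for some sequence.

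Suppose next that $w_t$ may depend on past play. Given past actions and disturbances, the next actions of the two agents are independent, since their coins are private. Let $w_t$ be the less likely action of agent 1, and let $x\le1/2$ be its probability. The expected welfare at this step is at most $(1-x)+x/4\le1$. Every completely uncoupled rule then has $\E R_T\ge T/8$. The analogous fact for collision games is in~\cite{BLPS}.
\end{example}

\section{Conclusions}\label{sec:concl}

Reciprocity is the exact condition under which agents can learn efficient play from their own payoffs, however they value the outcomes. The same condition governs i.i.d.\ disturbances of known law and arbitrary sequences. For the ramp coordination problem of~\cite{RSL}, it locates the difficulty in demand patterns under which upstream ramps affect downstream ones and feel nothing in return.

These results concern what is possible. Unlike the rules of~\cite{MYP,RSL}, ours count steps from a common start and use unbounded memory. Their constants, including $T_0$, come from a compactness argument and are far too large for practical use. We have not proved a rate for reciprocal games that are not connected. The result of~\cite{Gan} for collision games suggests asking whether regret close to $\sqrt T$ is attainable in all of them.

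\appendix

\section{Proof of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:inter}]
Fix $q$ and $\emptyset\ne S\subsetneq N$. Apply~\eqref{eq:inter} with $J=N\setminus S$, any $a$, and some $w$ with $q(w)>0$. Put $a'=(a'_J,a_{-J})$. All values of $\U_i(a',\cdot)$ are within $\rho$ of $\U_i(a',w')$, so none equals $\U_i(a,w)$. The laws of $\U_i$ at $a$ and $a'$ therefore differ. Changing the coordinates in $J$ one at a time, we find $k\in J$ that influences $\{i\}$, and hence $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Let $v_0,\dots,v_D$ be a uniform path from the root to a leaf. Then $(q_{v_d})$ is a martingale in the simplex, so $\sum_{d<D}\E\|q_{v_{d+1}}-q_{v_d}\|_2^2\le1$. For uniform $d$, the Cauchy--Schwarz inequality gives $\E\|q_{v_{d+1}}-q_{v_d}\|_1\le\sqrt{|\W|/D}$. The left side equals $\E\osc(v)/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
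Let $S_j$ consist of $j$ and all agents that reach $j$ under $q$. By repetition and majority vote, each member of $S_j$ can send any finite message to $j$ with arbitrarily small error.

We claim that $S_j$ is sealed. Suppose that $l\notin S_j$ influences $S_j$, through profiles $a,a'$ that differ in coordinate $l$. For $m$ steps, let $l$ play $a_l$ or $a'_l$ according to its bit, while the others play $a_{-l}$. The members of $S_j$ then send their $m$ payoffs to $j$, one after another. Up to an arbitrarily small error, $j$ now has $m$ independent samples from one of two different laws. For large $m$ it can decide which, so $l$ reaches $j$. This contradiction proves the claim.

If $G$ is connected, then $S_j=N$ for every $j$. If $I_{ik}(q)>0$, we may assume that $k$ influences $\{i\}$. Then $k\in S_i$, because $S_i$ is sealed. Also $i\in S_k$, by reciprocity applied to the sealed set $S_k$.
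\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Fix $G,i,k$. Let $Q=\{q:I_{ik}(q)\ge\theta/2\}$, or $Q=\Delta(\W)$ if $G$ is connected. For each $q\in Q$, Lemma~\ref{lem:reach} gives a pair of one-bit protocols, one in each direction. Their error probabilities are polynomials in the disturbance law, so they stay below $1/4$ near $q$. Since $Q$ is compact, there is a finite list of pairs such that each $q\in Q$ is served by one of them. Let $M$ bound the length of this list over the finitely many choices of $G,i,k$, and put $\alpha=\theta/(8M)$.

Given $Z$, turn each pair into a protocol that sends the inputs of $i$ and $k$ to each other, bit by bit and with repetitions. The other agents ignore their inputs. Take enough repetitions that the error probability is at most $1/(2Z^2)$ for each pair of inputs, under every i.i.d.\ law served by the pair. Under such a law, the protocol is correct for all inputs simultaneously with probability at least $1/2$. Pad all these protocols to a common length $L\ge2$. Choose $D$ with $L\sqrt{Y^{n|\A|}/D}\le\alpha$, and put $B=L^D$.

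Construct a random protocol of length $B$ as follows. Choose a node of the $L$-ary tree on $[B]$ as in Lemma~\ref{lem:scale}. Choose one position uniformly and independently from each of its children. Choose one of the listed protocols uniformly and run it at these $L$ positions. At all other positions, play fixed actions and ignore the payoffs.

Apply this protocol to an independent, uniformly chosen block, and let $v$ be the chosen node in that block. The mean of $q_v$ is the empirical distribution of the whole interval. Unless $G$ is connected, convexity gives $\E I_{ik}(q_v)\ge\theta$. In either case $q_v\in Q$ with probability at least $\theta/2$. Given $v$, the disturbances at the chosen positions have law $\bigotimes_cq_c$, which is within $\osc(v)$ of $q_v^{\otimes L}$ in total variation. The probability of a swap is therefore at least
\[
\frac\theta2\cdot\frac1M\cdot\frac12-\E\osc(v)\ge\alpha .
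\]
Some realisation of the random protocol thus swaps $i$ and $k$ on at least a fraction $\alpha$ of the blocks.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\emph{Parameters.} Take $\alpha$ from Lemma~\ref{lem:swap} for $\theta/2$, and put
\[
J=\lceil3/\alpha\rceil,\qquad \sigma=\frac{\theta}{2n},\qquad \lambda=\frac{\sigma^{2n}}{16n^2J^2},\qquad \nu=2n^2\lambda^2,\qquad Z=\lceil2/\nu\rceil .
\]
Take $B$ from the same lemma for this $Z$. Number the messages $0,\dots,|\M|-1$, and give message $x$ the set of lags
\[
H_x=\{s(J+1)^x:\ s\in[J]\}.
\]
These sets are disjoint. A round consists of $P$ \emph{sessions}, each of $m$ blocks of length $B$. We choose first $P$ and then $m\ge(J+1)^{|\M|}$ below.

\emph{Procedure.} At the start of a session, agent $j$ draws a lag $h_j$ uniformly from $H_{x_j}$. It also draws a program uniformly from the finite set of its programs of length $B$ with inputs and outputs in $[Z]$.

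In block $b$ it makes three independent draws. It draws a uniform challenge $z_{j,b}\in[Z]$, it is \emph{active} with probability $\sigma$, and it \emph{echoes} with probability $\lambda$. If it is not active, it plays $\bar a_j$ throughout the block and sets $y_{j,b}=1$. If it is active, it runs its program and calls the output $y_{j,b}$. The input is $y_{j,b-h_j}$ if it echoes and $b>h_j$, and is $z_{j,b}$ otherwise.

Agent $j$ receives $x$ if, in some session and for some $h\in H_x$,
\begin{equation}\label{eq:test}
\sum_{b=1}^{m-h}X_b\ge2\nu m,\qquad X_b=\one\{y_{j,b+h}=z_{j,b}\}.
\end{equation}

\emph{Concentration.} Fix a session and condition on its programs and lags. Let $\F_b$ be generated by the draws in blocks $1,\dots,b$. Fix $j$ and $h$, and put $\mu_b=\E[X_b\mid\F_{b-1}]$. The difference $X_b-\mu_b$ is $\F_{b+h}$-measurable and has conditional mean zero given $\F_{b-1}$. Differences whose indices are more than $h$ apart are therefore uncorrelated. By Chebyshev's inequality,
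\begin{equation}\label{eq:conc}
\Big|\sum_b(X_b-\mu_b)\Big|\le\nu m/2
\end{equation}
except with probability $4(2h+1)/(\nu^2m)$.

\emph{No false messages.} Suppose that no agent has lag $h$ in this session. Draw an arrow from block $b'$ to block $b'-h_l\ge1$ whenever agent $l$ echoes in $b'$. Given who is active and who echoes in each block, the outputs in block $b+h$ depend only on the challenges in that block and in blocks reachable from it. If $b$ is not reachable, then $y_{j,b+h}=z_{j,b}$ with conditional probability $1/Z$.

A path from $b+h$ to $b$ has at least two arrows, and its first two arrows start at distinct blocks later than $b$. Given $\F_{b-1}$, such a path exists with probability at most $n^2\lambda^2$. Hence $\mu_b\le1/Z+n^2\lambda^2\le\nu$. Under~\eqref{eq:conc}, the test~\eqref{eq:test} fails. Since the sets $H_x$ are disjoint, this gives (b).

\emph{Delivery.} Let $i,k$ be $\theta$-linked on the round. By convexity, they are $\theta/2$-linked on at least $\theta P/2$ sessions. Fix such a session. Lemma~\ref{lem:swap} gives a protocol that swaps them on a set $E\subseteq[m]$ of at least $\alpha m$ blocks.

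The $J$ translates $E+h$, $h\in H_{x_k}$, lie in $[2m]$. If every two of them shared fewer than $m/J^2$ elements, their union would have at least $3m-m/2$ elements, which is impossible. The positive difference of two lags in $H_{x_k}$ is again in $H_{x_k}$. So for some $h\in H_{x_k}$, at least $m/J^2$ values of $b$ have both $b\in E$ and $b+h\in E$.

Call the session \emph{lucky} for $(i,k)$ if the agents draw this protocol and $h_k=h$. This happens with probability at least some $p_0>0$ that depends on neither $P$ nor $m$, independently across sessions. In a lucky session, take $b$ as above. Suppose that all agents are active in blocks $b$ and $b+h$, that $i$ does not echo in $b$, and that $k$ echoes in $b+h$. Then
\[
y_{i,b+h}=y_{k,b}=z_{i,b}.
\]
This event is independent of $\F_{b-1}$ and has probability at least $\sigma^{2n}\lambda/2$. For agent $i$ and lag $h$ we obtain
\[
\sum_b\mu_b\ge\frac{m\sigma^{2n}\lambda}{2J^2}=4\nu m .
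\]
Under~\eqref{eq:conc}, agent $i$ receives $x_k$.

\emph{Choice of $P$ and $m$.} Choose $P$ with $n^2(1-p_0)^{\theta P/2}\le\delta/3$. Then every linked ordered pair has a lucky session, except with probability $\delta/3$. For large $m$, \eqref{eq:conc} holds for all sessions, agents and lags, except with probability $\delta/3$. Finally, each block has an active agent with probability at most $\theta/2$, independently of the other blocks. So for large $m$, (a) also holds except with probability $\delta/3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:finite}]
Let $a^*$ be the best profile for the given sequence. With probability at least $1-\theta$, properties (a)--(c) hold in every round. We work on this event. In particular, every tag is one of the pairs $(j,d_j)$.

Call a cycle \emph{mixed} if two agents with different tags are $\theta$-linked on one of its rounds. By (c), the first coordinate of some agent's tag then decreases at the end of the cycle. There are thus at most $n^2$ mixed cycles, and they occupy at most a fraction $\theta$ of the time.

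Call an episode $v$ \emph{steady} if $\osc(v)\le\theta$. Let $\phi(d)$ be the fraction of the nodes of depth $d$, over all cycles, that are not steady. This depends only on the sequence. Lemma~\ref{lem:scale} and Markov's inequality give the unconditional bound $\E\phi(d_j)\le\theta$ for each $j$.

Consider a cycle that is not mixed, the set $\Gamma$ of agents holding a given tag, and a steady episode $v$ of these agents.

\emph{Measurements.} Suppose that the members of $\Gamma$ hold their coordinates of a profile $a$ throughout a part $c$ of $v$. Let $\bar u_i$ be the average payoff of $i\in\Gamma$ in this part. Departures from held actions change $\bar u_i$ by at most $\theta$. In each round, replacing the held action of an agent $k\notin\Gamma$ by $a_k$ changes the average payoff of $i$ by less than $\theta$, because $i$ and $k$ are not $\theta$-linked. Replacing $q_c$ by $q_v$ changes it by at most $\theta$. Hence
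\begin{equation}\label{eq:measure}
|\bar u_i-\U_i(a,q_v)|\le(n+1)\theta,\qquad\text{and so}\qquad |F_i(a)-\U_i(a,q_v)|\le\kappa\quad\text{for all }a\in\A .
\end{equation}

\emph{Agreement.} Form the graph of step 3 from the records of all members of $\Gamma$. If $i$ and $k$ are joined, then $I_{ik}(q_v)>2\kappa$ by~\eqref{eq:measure}. So $I_{ik}(q_c)\ge\theta$ for every part $c$. By convexity, every part contains a round on which they are $\theta$-linked. Records therefore cross every edge, in both directions, in each sharing part.

After $n$ such parts, each member of a component $C$ knows all the records of $C$. By (b), every record it knows is a true record of a member of $\Gamma$. The graph it forms is thus an induced subgraph containing $C$. All members of $C$ find the same component $C$ and the same profile $a^C$.

\emph{Welfare.} Let $i\in C$ and $k\notin C$. If $k\in\Gamma$, then $I_{ik}(q_v)\le6\kappa$ by~\eqref{eq:measure}. If $k\notin\Gamma$, then $I_{ik}(q_v)\le\theta$ by convexity. Apply~\eqref{eq:measure} to a profile that agrees with the actions held by $\Gamma$ in step 3, and change its coordinates outside $C$ to those of $a^C$. In each part of step 3 we obtain
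\[
\bar u_i\ge\U_i(a^C,q_v)-\kappa-6(n-1)\kappa .
\]
By~\eqref{eq:measure} and the choice of $a^C$,
\[
\sum_{i\in C}\U_i(a^C,q_v)\ge\sum_{i\in C}\U_i(a^*,q_v)-2|C|\kappa .
\]
Steps 1 and 2 occupy at most a fraction $\theta$ of the episode. So, per step of $v$, the total payoff of $\Gamma$ falls short of its total payoff under $a^*$ by at most $|\Gamma|(6n\kappa+\theta)$.

\emph{Summation.} Sum this bound over all groups and their steady episodes. The episodes that are not steady cost at most $nT\sum_j\phi(d_j)$ in total, however the tags have spread. Mixed cycles cost at most $n\theta T$. The failure event contributes at most $n\theta T$ to the expectation. Therefore
\[
\E R_T/T\le n(6n\kappa+\theta)+n^2\theta+2n\theta\le22n^3\theta=\varepsilon. \qedhere
\]
\end{proof}

\section{Calculation of the Regret in Connected Games}\label{app:rate}

We prove Theorem~\ref{thm:rate}. Put $K=|\A|$. Implied constants depend only on $n$ and $K$, and $T$ is large.

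\paragraph{Meetings.}
Let $\ell(Y)$ be the length of a round in Lemma~\ref{lem:round} for payoff grid $1/Y$, with $\theta=1/2$, $\delta=1/4$ and $\M=N\times\{0,1\}$. Use the largest $Y\le T$ with $\ell(Y)\le\ln T$. This $Y$ tends to infinity with $T$. For $T\ge T_0(G)$, rounding to this grid is injective on the payoff values, so the rounded game is connected and all pairs are linked.

One round then lets every agent send one bit to all the others with probability at least $3/4$, for every disturbance sequence. With $O(\ln T)$ repetitions and majority votes, the error probability is at most $T^{-3}$. Hence there is a \emph{meeting} of fixed length $\Lambda=O(\ln^3T)$ in which each agent broadcasts $2K$ integers from $[0,T^4]$, with failure probability at most $T^{-2}$.

There are at most $T$ meetings, so treating them all as correct changes the expected regret by at most $n$. Outside meetings, payoffs are rounded down to multiples of $1/T$, at a further cost of at most $n$. We count the welfare during meetings as zero. For now, assume that the agents have shared randomness.

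\paragraph{Estimates.}
Put
\[
H=\lceil\sqrt T/\ln T\rceil,\qquad \eta=\frac1{4H},\qquad \mu=\frac{12K\ln T}{H}\le\frac12 .
\]
An \emph{epoch} consists of an opening meeting followed by $H$ \emph{frames}. Each frame has two halves of $\Lambda$ steps. Number the frames of all complete epochs $s=1,\dots,\tau$, so that $2\Lambda\tau\le T$. Let $g_s(a)\in[0,1]$ be the average over frame $s$ of the rounded welfare of $a$, divided by $n$.

Let $p_s$ be the exponential weights for the estimates $\hat g_s$ defined next. Let $p^\circ$ be the value of $p_s$ in the first frame of the current epoch, and put $r=(1-\mu)p^\circ+\mu/K$. In frame $s$, a fair coin selects one half, in which the agents play a \emph{probe} $b_s\sim r$. The probe is \emph{counted} if its profile has been drawn at most $2Hr(b_s)$ times so far in the epoch, including this time. For a counted probe, $\hat g_s(b_s)$ is the average rounded welfare in the selected half, divided by $nr(b_s)$. All other values of $\hat g_s$ are zero.

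Within an epoch, $\eta\sum_s\hat g_s(a)\le2H\eta=1/2$ for every $a$. Thus $e^{-1/2}\le p_s/p^\circ\le e^{1/2}$. It follows that
\begin{equation}\label{eq:ratio}
r\ge p_s/4,\qquad \pi_s:=2p_s-p^\circ\ge p_s/3 .
\end{equation}
In particular, $\pi_s$ is a probability vector.

We have $Hr(a)\ge12\ln T$. By the Chernoff bound, a profile $a$ is drawn more than $\frac32Hr(a)$ times in an epoch with probability at most $1/T$. Hence $\E\hat g_s(a)\ge g_s(a)-1/T$. Also $\E\langle p_s,\hat g_s\rangle\le\E\langle p_s,g_s\rangle$, and $\E\langle p_s,\hat g_s^2\rangle\le4K$ by~\eqref{eq:ratio}. Inequality~\eqref{eq:hedge} now gives, for every $a$,
\begin{equation}\label{eq:regp}
\sum_sg_s(a)-\E\sum_s\langle p_s,g_s\rangle\le\frac{\ln K}{\eta}+4K\eta\tau+1 .
\end{equation}

\paragraph{The other half of a frame.}
By~\eqref{eq:ratio}, $\langle p_s,e^{\eta\hat g_s}\rangle\le1+2\eta\langle p_s,\hat g_s\rangle\le1+8\eta$. So $p_{s+1}\ge(1-8\eta)p_s$, and within an epoch
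\[
\pi_{s+1}\ge\pi_s-16\eta p_s\ge(1-48\eta)\pi_s .
\]
We use the lazy resampling of~\cite{GVW}, in the form given in~\cite{Gan}. In the first frame of an epoch, draw $x_s\sim p^\circ$. Afterwards keep $x_{s+1}=x_s$ with probability $1-48\eta$. Otherwise redraw $x_{s+1}$ from
\[
\frac{\pi_{s+1}-(1-48\eta)\pi_s}{48\eta}.
\]
These draws do not affect the estimates. Given all probes and all choices of halves, $x_s$ therefore has law $\pi_s$.

In the half of frame $s$ that is not used for the probe, the agents play $x_s$, unless it has just been redrawn. In that case they hold a meeting instead. Each agent broadcasts, for each $a$, its total rounded payoff from counted probes of $a$ in this epoch, both before frame $s-1$ and before frame $s$. After multiplication by $T$, these are $2K$ integers of size at most $T^2$. They determine $\pi_{s-1}$ and $\pi_s$, and hence $x_s$. The opening meeting of an epoch likewise transmits the totals of the previous epoch, which determine $p^\circ$. The scheme can thus be carried out by the agents.

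The choice of half in frame $s$ is independent of $r$ and $\pi_s$. The expected average welfare in that frame, divided by $n$, is therefore at least
\[
\tfrac12\E\langle r+\pi_s,g_s\rangle-48\eta\ \ge\ \E\langle p_s,g_s\rangle-\mu-48\eta .
\]
The opening meetings and the last, incomplete epoch take $O(T/H+H\Lambda)$ steps. Together with~\eqref{eq:regp}, this bounds the expected regret by
\begin{equation}\label{eq:total}
O\big(\Lambda/\eta+(\eta+\mu)T+T/H+H\Lambda\big)=O(\sqrt T\ln^2T).
\end{equation}

\paragraph{Removing the shared randomness.}
We use the argument of~\cite{Ahlswede,Newman}. With correct meetings, the total rounded welfare earned outside meetings is a function $\Phi(\omega,u)\in[0,nT]$ of the shared randomness $\omega$ and the sequence $u$ of rounded payoff tables. There are at most $T^{nKT}$ such sequences, over all games.

Draw $\omega_1,\dots,\omega_{T^4}$ independently. For a fixed $u$, Hoeffding's inequality shows that the average of $\Phi(\omega_l,u)$ falls below $\E\Phi(\omega,u)-n$ with probability at most $e^{-2T^2}$. For large $T$, some list therefore avoids this for every $u$. Make this list part of the rule.

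Agent 1 draws $l\in[T^4]$ privately and broadcasts it in the first opening meeting. All agents then use $\omega_l$. The resulting rule is completely uncoupled, and its expected regret exceeds~\eqref{eq:total} by $O(1)$. This proves Theorem~\ref{thm:rate}. \qed

\end{document}
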